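# How Long Can a Deterministic World Stay Hidden?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long a wrong explanation can survive exact learning and filtering. A deterministic domain has $n$ fluents, its action model is one of $K$ candidates, and at each step every fluent is hidden independently with probability $q$. The SLAF approach of Amir and Chang keeps every combination of model and initial state that fits the observations. We show that, in the worst case, a surviving combination has been wrong about the state at $(1+o(1))(\frac12\ln^2 n+\ln K)/\ln(1/q)$ steps. The usual counting argument gives a term linear in $n$ in place of $\frac12\ln^2 n$.

When each effect depends on at most $d$ fluents, the answer jumps twice. It is of order $\log K+\log n$ for $q<1/d$, of order $\log K+\log n\log\log n$ for $q=1/d$, and of order $\log K+\log^2 n$ for $q>1/d$. For a known model, these are the times needed to become certain of the current state. All bounds are unconditional.

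## 1. Introduction

An agent that sees only part of its world must entertain several accounts of what is happening. Some accounts are wrong about the effects of actions, and others about the state in which the world started. A wrong account persists as long as its errors fall where the agent does not look.

Amir and Chang (2008) introduced *Simultaneous Learning and Filtering* (SLAF), which maintains all such accounts exactly. Their compactness theorems assume that every fluent is observed once every $k$ steps. Their experiments instead reveal ten random fluents per step. For unconditional effects the two regimes are much alike, because a mistake about a fluent stays in that fluent. Conditional effects can move a mistake elsewhere, and so can keep it ahead of a periodic observer forever.

This paper asks how long a mistake can stay ahead of a *random* observer. Suppose each fluent is hidden with probability $q$, and put $\lambda=\ln(1/q)$. Seeing every fluent once takes about $(\ln n)/\lambda$ steps. A union bound over the $2^n$ initial states and $K$ models allows about $(n\ln2+\ln K)/\lambda$ wrong steps. We know of no earlier work that narrows this exponential gap for general deterministic actions.

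We close it. The worst-case number of wrong steps is as follows.

| Actions | Wrong steps of a surviving explanation |
|---|---|
| Arbitrary deterministic | $(1+o(1))(\frac12\ln^2n+\ln K)/\lambda$ |
| $d$ inputs per effect, $q>1/d$ | $\Theta(\log^2 n+\log K)$ |
| $d$ inputs per effect, $q=1/d$ | $\Theta(\log n\log\log n+\log K)$ |
| $d$ inputs per effect, $q<1/d$ | $\Theta(\log n+\log K)$ |

The term $\frac12\ln^2n$ does not require exotic actions. At the rate of ten observed fluents per step, it is attained by STRIPS actions with one precondition and one effect, provided that they fail silently. It is also specific to exact reasoning: with a known model, a Bayesian filter guesses the state after about $(\ln n)/\lambda$ steps.

Our results concern the set that SLAF computes, so they apply to every exact algorithm. They make no claim about running time.

Section 2 defines the problem. Section 3 solves it for arbitrary actions, and Section 4 for actions of limited dependence. Section 5 draws consequences and Section 6 discusses earlier work. Proofs are in the appendix.

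## 2. SLAF Under Random Observation

A state is a vector in $\{0,1\}^n$. An *action model* $R$ assigns to each action $a$ a function $R_a$ from states to states.

**Definition 2.1** *An instance consists of a set of at most $K$ candidate models, a true model $R^*$ among them, a state $s_0$, and a sequence of actions $a_1,a_2,\dots$. The true states are $s_t=R^*_{a_t}(s_{t-1})$. For each $t\ge0$, the observation $o_t$ reveals each fluent of $s_t$ independently with probability $p=1-q$.*

The action sequence is arbitrary, but it is fixed before the observations are drawn.

**Definition 2.2** *An explanation is a candidate $R$ together with any state $y_0$. Its trajectory is $y_t=R_{a_t}(y_{t-1})$. It survives through $t$ if $y_0,\dots,y_t$ agree with $o_0,\dots,o_t$. The error count of the instance is the random variable*

$$E=\sup\ \bigl|\{u\le t: y_u\ne s_u\}\bigr|,$$

*where the supremum is over all $t$ and all explanations that survive through $t$.*

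The pairs $\langle y_t,R\rangle$ of surviving explanations form exactly the *transition belief state* of Amir and Chang. Thus $E$ is the largest number of steps at which any member of that belief state has been wrong, over an unlimited horizon.

When $K=1$, a trajectory that meets the true one stays with it. Then $E$ is the first time at which the belief state is a single state.

**Example 2.3** *There are two fluents and one known action, which swaps them. An observer who looks at the first fluent at even times and the second at odd times sees every fluent every two steps. Yet it always sees the same bit, and never learns the other.* □

Throughout, $1/n\le p\le p_0$ for a constant $p_0<1$, and $\ln K$ is at most polynomial in $n$. *With high probability* (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly over instances. We write $D_t$ for the Hamming distance between $y_t$ and $s_t$.

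## 3. Arbitrary Deterministic Actions

### 3.1 The General Bound

A trajectory far from the truth is quickly refuted. A trajectory near the truth has few possible identities, however many initial states led to it. The following lemma exploits this by restarting the union bound at every time.

**Lemma 3.1** *Fix an integer $U\ge 0$. Put $b=\ln(Kn(n+1)(U+1))$ and $N=en\ln(en)$. With probability at least $1-1/n$, the following hold for every candidate $R$, every $u\le U$, and every $R$-trajectory $y_u,\dots,y_t$ that agrees with $o_u,\dots,o_t$.*

1. *$\lambda\sum_{i=u}^tD_i\le\ln\binom n{D_u}+b$. In particular, if $y_u=s_u$, the trajectory is wrong at most $b/\lambda$ times.*
2. *Let $1\le w\le n$ and $h=\lceil(\ln^2N-\ln^2(en/w))/(2\lambda)\rceil$. If $D_u\le w$ and $u+h\le U$, the trajectory is wrong at most $h+(b+1)/\lambda$ times.*

PROOF See Appendix A.1. □

**Theorem 3.2** *Every instance satisfies, w.h.p.,*

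$$E\le(1+o(1))\,\frac{\frac12\ln^2n+\ln K}{\lambda}.$$

*Some instances satisfy the reverse inequality w.h.p., with $1-o(1)$ in place of $1+o(1)$.*

PROOF See Appendix A.2. □

The lower bound uses actions that merge states. They encode a long word sparsely and repeatedly shorten it. Each shorter word has so many preimages that at least one escapes observation.

### 3.2 Injective Actions and STRIPS Actions

Merging is essential. For the 1:1 actions that Amir and Chang single out, the second logarithm disappears.

**Theorem 3.3** *If all actions are 1:1 in all candidates, then $E=O(\ln(Kn)/\lambda)$ w.h.p. If also $K=1$, then $E\le(1+o(1))(\ln n)/\lambda$ w.h.p.*

PROOF See Appendix A.3. □

Known STRIPS actions are equally quick when their success or failure is reported, since each fluent is then known from its first observation onward. Matters change if a failed action leaves the state unchanged without notice.

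**Theorem 3.4** *Let $K=1$ and $p=c/n$ for a constant $c\ge1$. There are instances with silently failing STRIPS actions, each having at most one precondition and one effect, for which $E=(1+o(1))\frac{n}{2c}\ln^2n$ w.h.p.*

PROOF See Appendix A.4. □

At an average of ten fluents per step, withholding the success signal therefore raises the worst case from $\frac n{10}\ln n$ to $\frac n{20}\ln^2n$ steps.

## 4. Actions of Limited Dependence

Call a model *$d$-local* if, for every action, the next value of each fluent is a function of at most $d$ current fluents, its *parents*. The parents may vary with the action and the model. A fluent may be a parent of any number of fluents.

**Theorem 4.1** *Fix $d\ge2$ and $0<q<1$, and let*

$$\psi(n)=\begin{cases}\log n& qd<1,\\ \log n\,\log\log n& qd=1,\\ \log^2n& qd>1.\end{cases}$$

*Every instance with $d$-local candidates has $E=O(\psi(n)+\log K)$ w.h.p., and some have $E=\Omega(\psi(n)+\log K)$ w.h.p. For $K=1$, a single monotone action gives the lower bound.*

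PROOF See Appendix A.5 for the upper bounds and Appendix A.6 for the lower bounds. □

The delicate part is the upper bound at $qd=1$, where long chains of hidden parents still exist. We show that any long-lived wrong trajectory contains another that starts with only polylogarithmically many wrong fluents. Lemma 3.1 then applies. The smaller trajectory is extracted by the procedure in Figure 1, which is used only in the analysis.

Fix a candidate $R$ and a horizon $T$. A *node* is a pair of a fluent and a time in $\{0,\dots,T\}$. It is *hidden* if that fluent is not observed at that time. The *scope* of a node $v$ at a positive time consists of $v$ and its parents at the preceding time.

A set $\Gamma$ of nodes *violates* $v$ if $R$'s equation for $v$ fails when the true values are flipped exactly on $\Gamma$. This depends only on the part of $\Gamma$ in the scope of $v$. The errors of a surviving $R$-trajectory form a set $\Delta$ of hidden nodes that violates nothing.

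The procedure maintains a set $Q$ of *decided* nodes and the set $\Gamma=\Delta\cap Q$. The *options* of $v$ are the undecided nodes in its scope.

> **PROCEDURE Repair($G$)**, for a set $G$ of nodes taken in a fixed order
>
> 1. Among the nodes of $G$ violated by $\Gamma$, greedily select a maximal family with pairwise disjoint option sets. Let $Z$ be the union of these sets. Add $Z$ to $Q$ and $\Delta\cap Z$ to $\Gamma$.
> 2. While $\Gamma$ violates a node of $G$, take the first such node. Choose one of its options that lies in $\Delta$, and add it to $Q$ and $\Gamma$.

Figure 1: Growing a consistent subset of the errors.

The *width* of a call is the size of the family selected in Step 1.

**Lemma 4.2** *A node violated by $\Gamma$ always has an option in $\Delta$. A node taken in Step 2 has at most $d$ options. It has at most $d-1$ if its scope met $Q$ before the call.*

PROOF Since $\Delta$ violates nothing, it differs from $\Gamma$ on the scope of a violated node. The two sets agree on $Q$, which gives the first claim.

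Let $v$ be taken in Step 2. Its scope contains a node decided during this call. Otherwise $v$ was violated at the start, with a nonempty option set disjoint from $Z$, contradicting maximality. Scopes have at most $d+1$ nodes, so both bounds follow. □

## 5. Consequences of the Results

**Recovering from Unknown Actions** Fix a stretch of the action sequence of length $(\frac12+\varepsilon)(\ln^2n)/\lambda$, for a constant $\varepsilon>0$. Apply Theorem 3.2 to this stretch and the true model alone. With high probability, every surviving explanation whose model is correct on the actions of the stretch ends it in the true state, whatever happened earlier. If all surviving models are correct on those actions, the transition belief formula splits into one complete state and a formula about models.

**Guessing Versus Knowing** Let $K=1$, and draw $s_0$ from any known prior. For a random vector $X$ and a set $O$ of coordinates, the chain rule for entropy gives

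$$H(X_O)\ge\sum_{i\in O}H(X_i\mid X_1,\dots,X_{i-1}).$$

Each observation therefore removes at least a fraction $p$ of the state's entropy on average. Deterministic actions add none, so $H(s_t\mid o_0,\dots,o_t)\le nq^{t+1}$ bits. This entropy bounds the probability that the most likely state is wrong. Hence $(1+o(1))(\ln n)/\lambda$ steps suffice for guessing. By Theorem 3.2, certainty can take about $\frac12\ln n$ times as long.

## 6. Comparison with Related Work

Logical Filtering (Amir & Russell, 2003) and SLAF (Shahaf, Chang, & Amir, 2006; Amir & Chang, 2008) bound the size of belief formulas and the cost of updating them. Later guarantees concern special model classes. Examples are safe learning of STRIPS models from partially observed states (Le, Juba, & Stern, 2024) and learning well-formed STRIPS models from action traces (Gösgens, Jansen, & Geffner, 2024). The union bound that we improve is the Occam argument (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1987).

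Reconstructibility of Boolean networks asks whether a fixed output map determines the current state (Fornasini & Valcher, 2013). Critical observation rates are known for Kalman filtering, where they govern mean-square stability (Sinopoli et al., 2004). The setting closest to ours is that of Pizzi, Malz, Nunnenkamp, and Knolle (2022), who observe random sites of a cellular automaton. They remark that noiseless observation eventually leaves a single state, and go on to study noisy measurements numerically.

Several of our tools are borrowed. The entropy argument in Section 5 is standard; compare Aharonov, Ben-Or, Impagliazzo, and Nisan (1996). The value $1/d$ is the branching threshold familiar from signal decay in circuits (Evans & Schulman, 1999). What we add is the tight orders at and above it.

Step 2 of Repair adapts the cluster enumeration of Dumer, Kovalev, and Pryadko (2015), who use it for parity checks strictly below the threshold. Step 1 is the disjoint-family argument of Erdős and Rado (1960). Appendix A.6 uses the second-moment method on trees (Lyons, 1992), and AND/OR amplification in the spirit of Valiant (1984).

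## 7. Conclusions

Under random observation, ignorance of the initial state costs SLAF at most about $(\ln^2n)/(2\lambda)$ wrong steps per surviving explanation, and this is sharp. Injective actions remove one logarithm. Local actions remove it below the branching threshold, keep it above, and replace it by $\log\log n$ at the threshold. We have not determined the leading constants in Theorem 4.1, or the behavior when $qd$ tends to $1$ with $n$.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1: Restarting the Union Bound

*Part 1.* Fixing $R$, $u$ and $y_u$ fixes all the distances $D_i$. Let $t$ be the first time at which the inequality fails, if there is one. The trajectory agrees with $o_u,\dots,o_t$ with probability

$$\exp\Bigl(-\lambda\sum_{i=u}^tD_i\Bigr)<e^{-b}\Big/\binom n{D_u}.$$

Summing over $y_u$ gives at most $(n+1)e^{-b}$. Summing over $R$ and $u$ gives at most $1/n$.

*Part 2.* Assume the event of Part 1, and put $x_j=\lambda\sum_{i=j}^tD_i-b$. It suffices to show that $x_{u+h}\le1$, since then at most $(b+1)/\lambda$ errors occur from time $u+h$ onward.

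Suppose that $x_{u+h}>1$. For $u\le j\le u+h$ we have $1<x_j\le\ln\binom n{D_j}$. Hence $D_j\ge1$ and

$$x_j\le D_j\ln(en/D_j)\le D_j\ln(en).$$

Let $z_j=\ln(N/x_j)$. The display gives $z_j\ge\ln(en/D_j)\ge1$, and then $D_j\ge x_j/z_j$. For $j<u+h$ it follows that

$$x_{j+1}=x_j-\lambda D_j\le x_je^{-\lambda/z_j}.$$

Thus $z_{j+1}\ge z_j+\lambda/z_j$, so $z_{j+1}^2\ge z_j^2+2\lambda$. As $z_u\ge\ln(en/w)$, we obtain $z_{u+h}\ge\ln N$. This says $x_{u+h}\le1$, a contradiction. □

### A.2 Proof of Theorem 3.2: The Sharp Constant

For the upper bound, apply Lemma 3.1(2) with $u=0$, $w=n$ and $U=h$. Here $\ln N=(1+o(1))\ln n$ and $b=\ln K+O(\ln n)$.

For the lower bound, let the true state always be $0$. We first treat $K=1$.

*Parameters.* Put $r=\lceil\sqrt{\ln n}\rceil$, $W=\lfloor n/\ln^4n\rfloor$ and $B_0=\lfloor W\exp(-\ln^{3/4}n)\rfloor$. Define

$$\ell_j=\lfloor\log_2(W/B_j)\rfloor,\qquad g_j=\lfloor B_j/(r\ell_j)\rfloor,\qquad B_{j+1}=g_j(r-1)\ell_j.$$

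Let $J$ be the first index with $B_J<\ln^3n$, and put $\zeta_j=\ln(W/B_j)$. For $j<J$ we have $r\ell_j/B_j=o(1/r)$, so $\zeta_{j+1}-\zeta_j=(1+o(1))/r$ uniformly. Consequently $J=O(\ln^{3/2}n)$, $\zeta_0\sim\ln^{3/4}n$ and $\zeta_J\sim\ln n$.

*Actions.* For $j<J$, a *word of stage $j$* consists of $g_j$ groups of $r$ digits, each digit having $\ell_j$ bits. Give each digit a *lane* of $2^{\ell_j}$ fluents. The word is coded by the state in which only the fluent indexed by each digit's value is true. The lanes of one stage occupy a block of at most $B_j2^{\ell_j}\le W$ fluents. Different stages get disjoint blocks, which is possible because $JW=o(n)$.

One action does nothing. The other, *advance*, takes the code of a stage-$j$ word, for $j<J-1$, and replaces each group by

$$(x_1,\dots,x_r)\mapsto(x_1\oplus x_r,\dots,x_{r-1}\oplus x_r).\tag{1}$$

This yields $B_{j+1}$ bits. The action outputs the code of the stage-$(j+1)$ word formed by the first $g_{j+1}r\ell_{j+1}$ of them. It sends all other states to $0$.

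Schedule the actions so that stage $j$ lasts

$$\tau_j=\lfloor(\ell_j\ln2-2\ln\ln n)/(r\lambda)\rfloor$$

time points. Since $\lambda$ is bounded and $\zeta_0/r\to\infty$, we have $\lambda\tau_j=(1-o(1))\zeta_j/r$.

*Survival.* Call a fluent of block $j$ *free* if it is hidden throughout stage $j$. This has probability $\alpha=e^{-\lambda\tau_j}$, and $2^{\ell_j}\alpha^r\ge\ln^2n$.

Fix a group and a value for the right side of (1). Its $2^{\ell_j}$ preimages use pairwise disjoint sets of $r$ fluents. The probability that none is entirely free is at most $\exp(-\ln^2n)$. There are at most $Jn^{r+1}=\exp(O(\ln^{3/2}n))$ choices of stage, group and value. So w.h.p. every value has a free preimage in every group.

Choose a word with a free code at stage $J-1$, and then choose free preimages backward to stage $0$. The resulting trajectory survives and is wrong for $\sum_j\tau_j$ steps, where

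$$\lambda\sum_{j<J}\tau_j=(1-o(1))\sum_{j<J}\zeta_j(\zeta_{j+1}-\zeta_j)=(\tfrac12-o(1))\ln^2n.$$

*Several models.* Let $m=\lfloor\log_nK\rfloor$. Take one candidate for each sequence $\kappa_1,\dots,\kappa_m$ of fluents, all agreeing on the two actions above. Append $m$ epochs of $\lfloor(\ln n-2\ln\ln n)/\lambda\rfloor$ time points. Each epoch starts with a new action and then waits.

The first new action sends every nonzero state to the state in which only $\kappa_1$ is true, and fixes $0$. For $i\ge2$, the $i$th copies $\kappa_{i-1}$ into $\kappa_i$ and clears all other fluents. Any candidate may be the true one.

Except with probability $m\exp(-\ln^2n)$, each epoch has a fluent that is hidden throughout it. The candidate naming these fluents prolongs the wrong trajectory by at least $(1-o(1))(\ln K-\ln n)/\lambda$ steps. □

### A.3 Proof of Theorem 3.3: Injective Actions

Let $T=\lceil\ln(Kn\ln n)/\lambda\rceil$. Fix $R$, and sum over the initial states whose trajectories are wrong at all times $0,\dots,T-1$. By the inequality of arithmetic and geometric means, the expected number that survive through $T-1$ is

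$$\sum_{y_0}\prod_{i<T}q^{D_i}\le\frac1T\sum_{i<T}\sum_{y_0}q^{TD_i}\le(1+q^T)^n-1\le\frac2{K\ln n}.$$

The second inequality holds because, for each $i$, the vectors $y_i\oplus s_i$ are distinct and nonzero.

Summing over $R$, w.h.p. every explanation that survives through $T-1$ is right at some time before $T$. For $K=1$ it stays right. In general, Lemma 3.1(1) with $U=T$ allows it $O(\ln(Kn)/\lambda)$ further errors. □

### A.4 Proof of Theorem 3.4: Silent Failures

The upper bound is Theorem 3.2. For the lower bound, note that the permitted actions are instructions of the form "set a literal" or "if one literal holds, set another". They compute an AND or OR of $m$ literals into a scratch fluent in $m+1$ steps.

In Appendix A.2, replace each *advance* from stage $j$ by the following program, which uses $O(\ln n)$ scratch fluents.

1. Compute a flag equal to the OR of block $j$.
2. Treat the digits of the next word in turn. Compute each bit of the digit as the XOR of two input bits, each of which is the OR of half a lane. Then, for each fluent of the output lane, set it if the flag holds and its index equals the digit.
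3. Clear block $j$ and the scratch fluents.

The program has length $O(W+B_{j+1}2^{\ell_j}+B_{j+1}2^{\ell_{j+1}})=O(W)$. The true run never sets a fluent of any block.

The two runs differ on scratch fluents only during these programs. The probability that any scratch fluent is observed then is $O(pJW\ln n)=o(1)$.

A free fluent must now also be hidden during the two programs adjacent to its stage. This multiplies $\alpha^r$ by $\exp(-O(r\lambda W))=1-o(1)$, so the survival argument still holds. □

### A.5 Proof of Theorem 4.1: Upper Bounds

The case $qd>1$ follows from Theorem 3.2, so let $qd\le1$. We find $T=O(\psi(n)+\log K)$ such that, w.h.p., every explanation surviving through $T$ is right at some time up to $T$. Lemma 3.1(1) then gives $E\le T+O(\ln(Kn))$.

**Counting runs of Repair.** A run starts from a candidate $R$ and an initial set $Q=\Gamma\subseteq\Delta$. Suppose there are at most $S$ possible starts. A *transcript* records the start, the subsets of $Z$ added in Step 1, and the nodes chosen in Step 2. In our applications it determines all the sets $G$, $Z$, $Q$ and $\Gamma$.

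Consider the transcripts that arise from any $\Delta$ that violates nothing, whether hidden or not. They form a tree that does not depend on the observations.

Call a choice in Step 2 *short* if the scope of the violated node met $Q$ before the call. Suppose a transcript has $k'$ short choices and $k$ other Step 2 choices, and its sets $Z$ have total size at most $z$. By Lemma 4.2, a uniformly random descent of the tree visits it with probability at least

$$S^{-1}2^{-z}d^{-k}(d-1)^{-k'}.$$

Its set $\Gamma$ is entirely hidden with probability at most $q^{k+k'}$. Let $\mathcal F$ be a family of such transcripts, none a prefix of another. The descent visits at most one member of $\mathcal F$, so

$$\sum_{\mathcal F}\Pr[\Gamma\text{ is hidden}]\le S\,2^z\max_{\mathcal F}\,(qd)^k\,(q(d-1))^{k'}.\tag{2}$$

Next, suppose a given call has width at least $L$ in a run whose $\Delta$ is hidden. Each selected option set then contains a hidden node. These sets are determined by the preceding transcript, have size at most $d+1$, and are disjoint from each other and from $\Gamma$. Applying (2) to the transcripts that end just before the call, the probability that such a run exists is at most

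$$S\,2^z(1-p^{d+1})^L.\tag{3}$$

Here $z$ bounds the total size of the earlier sets $Z$.

**The case $qd<1$.** Start with $Q=\Gamma=\emptyset$, so that $S=K$. Call Repair once, on all nodes at times $1,\dots,T$.

By (3), w.h.p. the width is $O(\ln(Kn))$ for every surviving explanation. By (2), w.h.p. Step 2 then makes $O(\ln(Kn))$ choices. So the final $\Gamma$ has size at most $m=O(\ln(Kn))$, a bound independent of $T$. It is hidden and violates nothing. It therefore describes a surviving $R$-trajectory that is wrong at most $m$ times.

If two surviving $R$-trajectories differ at a node, that node is hidden. If its time is positive, they also differ at one of its parents. A difference at time $t_0$ thus requires a hidden chain of parents back to time $0$. The probability that any candidate has such a chain is at most $Kn(qd)^{t_0}$, which is at most $1/n$ for some $t_0=O(\ln(Kn))$.

Hence the original explanation coincides with the trajectory of $\Gamma$ from time $t_0$ onward. With $T=t_0+m$, it is right at one of the $m+1$ times in $[t_0,T]$.

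**The case $qd=1$.** If $\ln K\ge\ln^2n$, Theorem 3.2 suffices. Otherwise put $T=\lceil C(\ln n\ln\ln n+\ln K)\rceil$, with the constant $C$ chosen below. For large $n$ we have $T\le\ln^3n$.

Suppose an explanation survives through $T$ and is wrong at all times $1,\dots,T$. Start with $Q=\Gamma$ containing one node of $\Delta$ at each of these times. Then $S\le Kn^T\le\exp(\ln^5n)$.

For a set $X$ of nodes at time $0$, let $V(R,X)$ be the set of nodes at time $1$ where $R_{a_1}(s_0\oplus X)$ differs from $s_1$. Make four calls.

- *Call 0.* Execute only Step 1, on all nodes at time $1$. Afterward, every node at time $1$ that is violated by $\emptyset$ has a scope that meets $Q$. Indeed, if its scope missed the initial $Q$, the initial $\Gamma$ violated it, and so its options meet $Z$ by maximality.
- *Call 1.* Repair all nodes at times $2,\dots,T$. On times $1,\dots,T$, the set $\Gamma$ now describes an $R$-trajectory $y'$ that agrees with the observations and is always wrong. Let $A$ be its set of errors at time $1$.
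- *Call 2.* Repair $A$. Let $X$ be the set of nodes of $\Gamma$ at time $0$ afterward. Since $A\subseteq\Gamma$ and no node of $A$ is violated, $A\subseteq V(R,X)$.
- *Call 3.* Repair $V(R,X)$. Let $X'$ be the set of nodes of $\Gamma$ at time $0$ afterward.

At the end, no node of $V(R,X)$ is violated. Therefore

$$A\subseteq\Gamma\cap V(R,X)=V(R,X)\cap V(R,X'),\tag{4}$$

and the set on the right is hidden.

All Step 2 choices in Call 2 are short, because $A\subseteq Q$. The same holds in Call 3, because a node of $V(R,X)$ either has a parent in $X$ or is violated by $\emptyset$.

Apply (3) successively for $i=0,1,2,3$. With high probability, Call $i$ has width less than $\ln^{6+i}n$ in every run with hidden $\Delta$. The sets $Z$ then have total size $O(\ln^9n)$.

Since $qd=1$, the number of choices in Call 1 does not increase the right side of (2). The probability that some such run makes $\lceil\ln^{10}n\rceil$ choices in Calls 2 and 3 is therefore at most

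$$\exp(O(\ln^9n))\,(1-1/d)^{\ln^{10}n}=o(1).$$

Call 1 adds no nodes at time $0$. Thus w.h.p. $|X|,|X'|\le2\ln^{10}n$.

There are $\exp(O(\ln^{11}n))$ triples $(R,X,X')$ of these sizes. Each determines the right side of (4), and a fixed set of at least $\ln^{12}n$ nodes is hidden with probability at most $d^{-\ln^{12}n}$. A union bound gives $|A|\le\ln^{12}n$ w.h.p.

Finally, apply Lemma 3.1(2) to $y'$ with $u=1$, $w=\ln^{12}n$ and $U=\lceil\ln^3n\rceil$. Since $\ln N-\ln(en/w)=O(\ln\ln n)$, we have $h=O(\ln n\ln\ln n)$. So $y'$ is wrong $O(\ln n\ln\ln n+\ln K)$ times, with a constant independent of $C$. For large $C$, this contradicts its $T$ errors. □

### A.6 Proof of Theorem 4.1: Lower Bounds

The action that does nothing gives $E=\Omega(\log n)$. The epochs at the end of Appendix A.2, started directly from the state in which only $\kappa_1$ is true, are 1-local. They give $E=\Omega(\log K)$ when $K\ge n$. It remains to obtain $\Omega(\psi(n))$ for $K=1$ and $\mu=qd\ge1$.

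*The circuit.* Let $M=d^{2h}$ be the largest number of this form that is at most $n^{1/4}$. We define layered circuits $C_j$ with $M$ outputs, indexed modulo $M$.

The circuit $C_0$ consists of $M$ inputs. The circuit $C_j$ contains two disjoint copies of $C_{j-1}$, with outputs $u_i$ and $v_i$. Its output $z$ is the root of a complete $d$-ary tree of height $2h$. The internal nodes of this tree are OR gates, and its $M$ leaves are the gates $u_i\wedge v_{i+z}$.

Thus $C_J$ has depth $J(2h+1)$ and size at most $3\cdot2^JM^2$. The size is at most $n$ when $2^J\le M$ and $n$ is large.

Make every gate and input a fluent. The single action recomputes all gates simultaneously from their parents and clears all other fluents. The true state is $0$. If only inputs are true at time $0$, then only gates of depth $t$ can be true at time $t$. Call a gate or input hidden if it is unobserved at the time equal to its depth.

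An output of $C_0$ is *live* if it is hidden. Output $z$ of $C_j$ is live if, for some $i$, both $u_i$ and $v_{i+z}$ are live and the path from their AND gate to $z$ is hidden.

By induction, a live output has an input assignment that makes it the only true output and makes only hidden gates and inputs true. Indeed, one true output in each copy switches on exactly one AND gate, and then exactly its path to the root. A live output of $C_J$ therefore implies $E>J(2h+1)$.

*One level.* Put $\Lambda=q^{-1}\sum_{k=0}^h\mu^{-k}$. Suppose the outputs of the two copies are live independently, each with probability $\theta\ge M^{-1/8}$. Call a leaf *enabled* if both its parents are live.

A subtree of height $h$ has $\sqrt M$ leaves. They are enabled independently, because they share no parents. By Chernoff's bound, every such subtree has at least $\theta^2\sqrt M/2$ enabled leaves, except with probability

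$$\varepsilon=M^2\exp(-M^{1/4}/8).$$

Condition on live sets for which this holds.

In one such subtree, let $Y$ count the enabled leaves whose path to the subtree's root is hidden. At most $d^k$ leaves join a given path at height $k$, and each requires $k$ further hidden gates. Hence

$$\mathbb EY\ge\theta^2q\mu^h/2,\qquad \mathbb EY^2\le\mathbb EY\sum_{k=0}^h\mu^k,\qquad \Pr[Y>0]\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{\theta^2}{2\Lambda}.$$

Say that a gate is *reached* if a hidden path joins it to an enabled leaf. If the $d$ inputs of an OR gate are reached independently, each with probability at least $\beta$, the gate is reached with probability at least

$$q(1-(1-\beta)^d)\ge\frac{\mu\beta}{1+d\beta}.$$

The reciprocal of the last expression is $1/(\mu\beta)+1/q$. Iterate this over the remaining $h$ levels. The trees are disjoint, so the outputs are conditionally independent. Each is live with probability at least $\theta'$, where

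$$1/\theta'=\Lambda\,(1+2\mu^{-h}\theta^{-2}).\tag{5}$$

*Iteration.* Take numbers $\theta_j\ge M^{-1/8}$ such that $\theta_0\le q$ and each $\theta_j$ is at most the value that (5) gives for $\theta_{j-1}$. Liveness is monotone in the live sets of the two copies, and the copies use disjoint fluents. By induction, the live outputs of $C_j$ can be coupled to contain an independent sample of density $\theta_j$, except with probability $(2^j-1)\varepsilon$. If $2^J\le M$, then $C_J$ has a live output w.h.p.

If $\mu>1$, then $\Lambda\le\Lambda_\infty=1/(q(1-1/\mu))$. For large $n$, equation (5) permits the constant sequence $\theta_j=1/(2\Lambda_\infty)$. Taking $J=\lfloor\log_2M\rfloor$ gives $E=\Omega(\log^2n)$.

If $\mu=1$, then $\Lambda=d(h+1)$. Equation (5) permits $\theta_0=1/d$ and $\theta_j=\theta_{j-1}^2/(3\Lambda)$, so that $\theta_j\ge(3d\Lambda)^{-2^j}$. This is at least $M^{-1/8}$ as long as $2^j\le\ln M/(8\ln(3d\Lambda))$. We may therefore take $J=(1-o(1))\log_2\ln n$, which gives $E=\Omega(\log n\log\log n)$. □
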